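# How Much Can Coding Save in Probabilistic Forwarding? A Tight Logarithmic Bound When Any Node May Be the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source encodes $k$ data packets into $n\ge k$ packets of a maximum distance separable (MDS) code, and every other node relays each new packet with probability $p$. The expected fraction of nodes unable to decode must be at most $\delta\le 1/8$. Vinay Kumar and Kashyap found that coding reduces the expected number of transmissions on grids, but not on binary trees. We determine how large this reduction can be.

Suppose that one choice of $(n,p)$ must serve every source, and that cost is measured at the worst source. On vertex-transitive graphs, this is exactly the original problem. We show that the largest coding gain over all connected graphs is $\Theta(\min\{k,\ln(k/\delta)\})$, whatever their size or degrees. It is $(1+o(1))\ln(k/\delta)$ as $\delta\to0$ with $\ln(1/\delta)=o(k)$. For $\delta\ge e^{-k}$, we also find the optimal cost on every graph up to an absolute constant. In contrast, with one designated source and fixed $k$ and $\delta$, the largest gain on $N$ nodes is $\Theta(\sqrt N)$. The main tool is a connectivity estimate for site percolation on arbitrary finite connected graphs.

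## I. Introduction

Probabilistic forwarding lets a network broadcast with no knowledge of its topology: a node that hears a new packet repeats it with probability $p$. A small $p$ saves energy but loses packets. An erasure code at the source makes losses tolerable, at the price of injecting more packets. The *coding gain* is the factor by which the best code reduces the expected number of transmissions, with $p$ optimized separately for the coded and uncoded protocols.

This trade-off was introduced by Vinay Kumar, Antony and Kashyap [1], whose simulations linked the gain to the presence of many paths between nodes. Vinay Kumar and Kashyap [2], [3] analyzed binary trees, where they found no gain, and grids, where they explained the gain through supercritical site percolation. With Yogeshwaran, they later treated random geometric graphs [4]. These analyses concern particular topologies. A counting argument bounds the gain by $O(\Delta)$ on graphs of maximum degree $\Delta$, but we know of no earlier bound that is uniform in the degree and the size.

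We ask how much better the protocol of [2] could do on any other network. One can imitate a code of rate $k/n$ by multiplying $p$ by roughly $(n/k)\ln k$, but this does not control the cost. The number of transmissions is far from linear in $p$, and a code of very low rate might succeed in a regime where almost every packet dies out quickly. For a designated source, this does happen, and the gain can be of order $\sqrt N$ on $N$ nodes.

Our main result is that such large gains disappear when the same parameters must serve every source and the worst source determines the cost. The gain is then $O(\ln(k/\delta))$ on every connected graph, where $\delta\le1/8$ is the allowed failure fraction. In particular, this bound holds for the problem of [2] on every vertex-transitive graph. An explicit vertex-transitive family matches our upper bound, including the leading constant as $\delta\to0$ with $\ln(1/\delta)=o(k)$.

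The proof rests on a percolation estimate, Theorem IV.1. The closest results that we know concern bond percolation: thresholds for dense graphs [5] and finite transitive graphs [6], and clusters of size comparable to the spectral radius in general graphs [7]. Our estimate instead starts from two-point connection probabilities, which may be arbitrarily small, and needs no symmetry or density. Its proof borrows the differential inequality of Duminil-Copin and Tassion [8] and the sprinkling argument of Ajtai, Komlós and Szemerédi [9]. It also compares two values of $p$ along a cluster exploration, in the spirit of Vanneuville [10].

Section II sets up the problem. Sections III and IV treat a designated source and an arbitrary source, respectively. The longer proofs are in the Appendix.

## II. Problem Formulation

We use the protocol of [2]. Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes, and let $n\ge k\ge1$. Throughout, $0<\delta\le\frac18$. The source transmits all $n$ coded packets. Any other node, on first hearing a packet, transmits it with probability $p$, independently of all other decisions. One transmission reaches all neighbours of the sender, and any $k$ distinct packets suffice for decoding. A probability parameter larger than $1$ is always read as $1$.

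Let $f_p(u,v)$ be the probability that a packet from source $u$ reaches $v$, with $f_p(u,u)=1$. The expected number of transmissions of this packet is

$$\chi_u(p)=1+p\sum_{v\ne u}f_p(u,v)\le 1+pN. \tag{1}$$

Put $\chi(p)=\max_u\chi_u(p)$. The pair $(n,p)$ gives a *near-broadcast from* $s$ if

$$\frac1N\sum_{v\in V}\mathbb P\big(\mathrm{Bin}(n,f_p(s,v))<k\big)\le\delta. \tag{2}$$

Let $p^s_{k,n,\delta}$ be the least such $p$. The cost studied in [2] is $\tau^s_{k,n,\delta}=n\chi_s(p^s_{k,n,\delta})$.

When any node may be the source, the corresponding quantities are

$$p_{k,n,\delta}=\max_s p^s_{k,n,\delta},\qquad \tau_{k,n,\delta}=n\,\chi(p_{k,n,\delta}).$$

The coding gains in the two settings are

$$g^s_{k,\delta}(G)=\frac{\tau^s_{k,k,\delta}}{\min_{n\ge k}\tau^s_{k,n,\delta}},\qquad g_{k,\delta}(G)=\frac{\tau_{k,k,\delta}}{\min_{n\ge k}\tau_{k,n,\delta}}.$$

They coincide if $G$ is vertex-transitive. We will write

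$$L=\ln(1/\delta),\qquad \mu=k+\sqrt{2kL}+2L,$$

and note that $\mu+1\le3(k+L)$. The following elementary facts are proved in Appendix A.

**Lemma II.1.**

(a) *If $(n,p)$ gives a near-broadcast from $s$, then so does $(k,np)$.*

(b) *If $nf\ge\mu$, then $\mathbb P(\mathrm{Bin}(n,f)<k)\le\delta$.*

## III. A Designated Source

We begin with the easier setting.

**Theorem III.1.** *For $N\ge4$,*

$$\frac{k}{16(k+L)}\sqrt N\ \le\ \max_{G,s}\,g^s_{k,\delta}(G)\ \le\ 1+\sqrt{kN/2},$$

*where the maximum is over connected graphs on $N$ nodes and their sources. For fixed $k$ and $\delta$, the maximum is therefore $\Theta(\sqrt N)$.*

The proof is in Appendix B. The lower bound holds whenever $s$ has just one neighbour and that neighbour is adjacent to all other nodes. Without coding, the neighbour must relay nearly everything, so $p$ is close to $1$. With coding, one can take $p=N^{-1/2}$.

For fixed $\delta$, the same coded parameters cost order $kN$ transmissions if the neighbour itself is the source. We next show that, on any graph, parameters that serve all sources cannot yield such a saving for all of them.

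## IV. An Arbitrary Source

### A. Site percolation on a finite graph

A *sample of density $p$* is a random set $\omega\subseteq V$ containing each node independently with probability $p$. Its nodes are called *open*. Write $u\sim v$ if $u=v$ or some path from $u$ to $v$ has all its interior nodes open. This relation is symmetric and does not depend on the states of $u$ and $v$. Let $R_u=R_u(\omega)=\{v:u\sim v\}$.

As observed in [2], $R_u$ models the set of receivers of a packet from $u$. Thus $f_p(u,v)=\mathbb P_p(u\sim v)$.

Call $p$ *$(q,\eta)$-covering* if, for every $u$, we have $f_p(u,v)\ge q$ for all but at most $\eta N$ nodes $v$.

**Theorem IV.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\ge1$ with the following property. Let $G$ be any connected graph on $N\ge 2$ nodes. Suppose that $p$ is $(q,\eta)$-covering, where $0<q\le1$, $\eta\ge0$ and $2\eta+\varepsilon<1$. Set*

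$$\gamma=\frac{\chi(p)}{qN}.$$

*Then, for all nodes $u,v$ and all $t\ge0$,*

$$1-f_{t\gamma}(u,v)\le C_\varepsilon\, e^{-(1-2\eta-\varepsilon)t}.$$

Superposing independent samples would make connections likely at density of order $p/q$. The theorem achieves this at density of order $\gamma$. If the connection probabilities between distinct nodes are all comparable to $q$ and $pqN\ge1$, then $\gamma$ is of order $p$, however small $q$ may be.

The proof, in Appendices C and D, has two parts. We first show that density $O(\gamma)$ connects any two nodes with probability at least $1/2$, even after any $(1-2\eta-\varepsilon)/\gamma$ other nodes are deleted. We then convert the number of deletions tolerated into the rate of exponential decay.

### B. Relating coded and uncoded forwarding

**Lemma IV.2.** *Let $p=p_{k,n,\delta}$.*

(a) *For $\delta<\eta<1$, the value $p$ is $(q,\eta)$-covering with $q=(1-\delta/\eta)k/n$.*

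(b) *Whenever $p$ is $(q,\eta)$-covering with $q,\eta,\varepsilon$ as in Theorem IV.1,*

$$\frac{\tau_{k,k,\delta}}{\tau_{k,n,\delta}}\le1+\frac{k}{nq}\cdot\frac{\ln(C_\varepsilon k/\delta)}{1-2\eta-\varepsilon}. \tag{3}$$

*Proof.* Fix a source $s$. By (2) and Markov's inequality, all but at most $\eta N$ nodes $v$ satisfy

$$\mathbb P\big(\mathrm{Bin}(n,f_p(s,v))<k\big)\le\delta/\eta. \tag{4}$$

For these nodes, the mean $nf_p(s,v)$ is at least $k(1-\delta/\eta)$. This proves (a).

For (b), take $t=\ln(C_\varepsilon k/\delta)/(1-2\eta-\varepsilon)$. At forwarding probability $t\gamma$, each node misses each packet with probability at most $\delta/k$, whatever the source. Hence, by (1),

$$\tau_{k,k,\delta}\le k(1+t\gamma N)=k+\frac{kt}{nq}\,\tau_{k,n,\delta}.$$

Since $\tau_{k,n,\delta}\ge k$, we obtain (3). ∎

### C. The optimal cost and the largest coding gain

Let $p_G$ be the least $p$ such that $f_p(u,v)\ge\frac12$ for all $u,v$. This single-packet threshold governs the cost of the best code.

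**Theorem IV.3.** *There is an absolute constant $c>0$ such that, for every connected graph and all $n\ge k$,*

$$\tau_{k,n,\delta}\ge c\,k(1+Np_G).$$

*If $\delta\ge e^{-k}$, then also $\tau_{k,9k,\delta}\le9k(1+Np_G)$.*

*Proof.* By Lemma IV.2(a), $p_{k,n,\delta}$ is $(\frac k{2n},\frac14)$-covering. The corresponding $\gamma$ is $2\tau_{k,n,\delta}/(kN)$. Theorem IV.1 with $\varepsilon=\frac14$ gives $p_G\le4\ln(2C_{1/4})\,\gamma$. Together with $\tau_{k,n,\delta}\ge k$, this proves the lower bound.

If $L\le k$, then $\mu\le9k/2$. By Lemma II.1(b), $(9k,p_G)$ gives a near-broadcast from every source. Now apply (1). ∎

Thus, for $\delta\ge e^{-k}$, one fixed code rate is optimal up to an absolute constant on all graphs.

We next exhibit graphs with a large gain. For a prime $m$, let $G_m$ be the classical symplectic graph. Its nodes are the one-dimensional subspaces of $\mathbb F_m^4$, and distinct nodes are adjacent if they are orthogonal under the form $x_1y_2-x_2y_1+x_3y_4-x_4y_3$. This graph is connected and vertex-transitive.

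**Proposition IV.4.** *For fixed $k$ and $\delta$,*

$$\liminf_{m\to\infty}g_{k,\delta}(G_m)\ge(1-\delta)^{1/k}\,\frac{k}{\mu+1}\,\ln\frac{(1-\delta)k}{\delta}.$$

Combining this construction with (3) gives our main result. Both statements are proved in Appendix E.

**Theorem IV.5.** *Let $g^*_{k,\delta}$ be the supremum of $g_{k,\delta}(G)$ over all finite connected graphs.*

(a) *With absolute implied constants, for all $k\ge1$ and $0<\delta\le\frac18$,*

$$g^*_{k,\delta}=\Theta\big(\min\{k,\ln(k/\delta)\}\big).$$

(b) *As $\delta\to0$ with $\ln(1/\delta)=o(k)$,*

$$g^*_{k,\delta}=(1+o(1))\ln(k/\delta).$$

(c) *For fixed $\delta\le\frac18$ and $k\to\infty$,*

$$(1-o(1))\ln k\ \le\ g^*_{k,\delta}\ \le\ \frac{1+o(1)}{1-2\delta}\,\ln k.$$

*All three statements remain true if the supremum is restricted to vertex-transitive graphs.*

For the value $\delta=0.1$ used in the simulations of [2], the largest gain for long messages is therefore between $(1-o(1))\ln k$ and $(1.25+o(1))\ln k$. We have not determined the exact constant for fixed $\delta$.

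## Appendix

We repeatedly use the fact that a union of independent samples of densities $r_1,\dots,r_j$ is stochastically dominated by a sample of density $r_1+\dots+r_j$. We also use two standard results for increasing events in a finite product space [11, Ch. 2].

- *Russo's formula:* $\frac{d}{dp}\mathbb P_p(A)$ is the expected number of nodes pivotal for $A$.
- *The BK inequality:* the probability that two increasing events occur on disjoint sets of open nodes is at most the product of their probabilities.

An *open path* has all its nodes open, including its endpoints. An *open cluster* is a component of the subgraph induced by the open nodes.

### A. Proof of Lemma II.1

(a) Put $f=f_p(s,v)$. Superposing $n$ samples gives $f_{np}(s,v)\ge1-(1-f)^n$. If a Bernoulli sequence has $k$ successes in its first $n$ trials, then each of its first $k$ independent waiting times is at most $n$. Hence

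$$\mathbb P(\mathrm{Bin}(n,f)\ge k)\le\big(1-(1-f)^n\big)^k\le f_{np}(s,v)^k.$$

(b) With $\lambda=nf\ge\mu$, the Chernoff bound gives failure probability at most $\exp(-(\lambda-k)^2/(2\lambda))$. This decreases in $\lambda\ge k$, and $(\mu-k)^2\ge2\mu L$. ∎

### B. Proof of Theorem III.1

For the upper bound, let $p=p^s_{k,n,\delta}$. By (2) and Markov's inequality,

$$n\sum_{v\ne s}f_p(s,v)\ge k\big((1-\delta)N-1\big)\ge kN/2.$$

Thus $\tau^s_{k,n,\delta}\ge n+pkN/2\ge\max\{k,\sqrt{2npkN}\}$. On the other hand, Lemma II.1(a) gives

$$\tau^s_{k,k,\delta}\le k+kN\min\{1,np\}\le k+kN\sqrt{np}.$$

The ratio is at most $1+\sqrt{kN/2}$.

For the lower bound, let $s$ have a single neighbour, adjacent to all other nodes. Each of the remaining $N-2$ nodes has $f_p(s,v)=p$, so $\chi_s(p)=1+p+(N-2)p^2$.

An uncoded near-broadcast requires $(N-2)(1-p^k)\le\delta N$, which forces $p\ge\frac34$. Its cost is at least $\frac9{16}kN$. By Lemma II.1(b), the choice $p=N^{-1/2}$ and $n=\lceil\mu\sqrt N\rceil$ also gives a near-broadcast. Its cost is at most $3n\le9(k+L)\sqrt N$. ∎

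### C. Three percolation lemmas

In this subsection the graph is finite but need not be connected. Note that deleting nodes cannot increase $\chi(p)$. The first lemma turns a first moment at density $p$ into an exponential bound at density $2p$.

**Lemma A.1.** *Let $0<p\le\frac12$, $X\ge\chi(p)$ and $h=p/X$. For a node $u$ and a set $S$, put $\alpha=h\sum_{x\in S}f_p(u,x)$. Then*

$$\mathbb E_{2p}\big[e^{-h|R_u\cap S|}\big]\le e^{-\alpha}, \tag{5}$$

$$\mathbb P_{3p}(R_u\cap S\text{ contains no open node})\le e^{-\alpha}. \tag{6}$$

*Proof.* Order the nodes. At each step, examine the first unexamined node $y\ne u$ that is adjacent to $u$ or to a node already found open. When there is no such node, $R_u$ is determined.

Let $\Phi_j$ be the conditional expectation of $h|R_u\cap S|$ given the first $j$ steps, *computed at density $p$*. Then $\Phi_0=\alpha$, and the final value is $h|R_u\cap S|$. If $y$ is examined next, then

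$$\Phi_{j+1}=\Phi_j-pD+D\,\mathbf 1\{y\text{ is open}\},$$

where $D\ge0$ is the difference between the conditional expectations with $y$ open and with $y$ closed.

We claim that $D\le1$. Suppose that opening $y$ adds $x$ to $R_u$. Then $x\ne y$, and a path witnessing $u\sim x$ passes through $y$. No interior node after $y$ has been examined, since an examined open node would connect $u$ to $x$ without $y$. Hence $y\sim x$ through unexamined nodes, an event of conditional probability at most $f_p(y,x)$. Therefore $D\le h\sum_{x\ne y}f_p(y,x)\le1$.

Now run the exploration at density $2p$, keeping the same functions $\Phi_j$ of the history. Since $1-e^{-D}\ge D/2$ on $[0,1]$,

$$\mathbb E_{2p}\big[e^{-\Phi_{j+1}}\mid\text{first }j\text{ steps}\big]=e^{-\Phi_j+pD}\big(1-2p(1-e^{-D})\big)\le e^{-\Phi_j}.$$

Iterating proves (5).

For (6), add an independent sample of density $p$. It misses $R_u\cap S$ with conditional probability $(1-p)^{|R_u\cap S|}\le e^{-h|R_u\cap S|}$. ∎

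The next lemma is a two-terminal form of the argument in [8].

**Lemma A.2.** *Let $a,b$ be distinct non-adjacent nodes. Call a set $B$ admissible if it contains $b$ and all its neighbours, but not $a$. Define*

$$\varphi_r(B)=\mathbb E_r\big|R_a(\omega\setminus B)\cap B\big|.$$

*If $\varphi_{r_0}(B)\ge\rho\ge0$ for every admissible $B$, then $\mathbb P_{r_0+r}(a\not\sim b)\le e^{-\rho r}$ for all $r\ge0$.*

*Proof.* Assume $\rho>0$. Then $a$ and $b$ lie in the same component, since otherwise the component of $b$ would be admissible with $\varphi_{r_0}=0$. So we may assume $r_0+r<1$.

The event $\{a\not\sim b\}$ is the disjoint union of the events $\{R_b=B\}$ over admissible $B$. The event $\{R_b=B\}$ depends only on $\omega\cap B$, and so is independent of $R_a(\omega\setminus B)$. On this event, each $y\in R_a(\omega\setminus B)\cap B$ satisfies $a\sim y$ and $y\sim b$, and is therefore pivotal for $\{a\sim b\}$.

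For $r_0\le x<1$, Russo's formula and the monotonicity of $\varphi_x$ give

$$-\frac d{dx}\mathbb P_x(a\not\sim b)\ge\sum_B\mathbb P_x(R_b=B)\,\varphi_x(B)\ge\rho\,\mathbb P_x(a\not\sim b).$$

Integrating completes the proof. ∎

**Lemma A.3.** *Let $p,X,h$ be as in Lemma A.1. For disjoint sets $S,S'$, put $F=\sum_{x\in S}\sum_{x'\in S'}f_p(x,x')$. Then, for $r\ge0$,*

$$\mathbb P_{3p+r}(\text{no open path joins }S\text{ to }S')\le\exp\Big(-\frac{rhF}{2X}\Big).$$

*Proof.* Add new nodes $a$ and $b$ with neighbourhoods $S$ and $S'$, respectively. The event in question is $\{a\not\sim b\}$. Fix an admissible $B$, so that $S'\subseteq B$, and put $B_0=B\setminus\{b\}$.

Let $f^B(x,y)$ be the probability that $x\sim y$ in $\omega\setminus B$, at density $p$ in the original graph. For $y\in B_0$, define

$$\alpha_y=h\sum_{x\in S\setminus B}f^B(x,y)+\frac{\mathbf 1\{y\in S\}}X.$$

Then $\alpha_y\le\chi_y(p)/X\le1$.

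For $x\in S\setminus B$ and $x'\in S'$, split a path witnessing $x\sim x'$ at its first node $y$ in $B$. Either $y=x'$, or $y$ is open and the rest of the path witnesses $y\sim x'$. The BK inequality gives

$$\sum_{x'\in S'}f_p(x,x')\le\sum_{y\in B_0}f^B(x,y)\,\chi_y(p)\le X\sum_{y\in B_0}f^B(x,y).$$

For $x\in S\cap B$, we have $h\sum_{x'\in S'}f_p(x,x')\le1$. Summing over $x\in S$ yields

$$hF\le X\sum_{y\in B_0}\alpha_y.$$

At density $3p$, each $y\in B_0$ belongs to $R_a(\omega\setminus B)$ with probability at least $1-e^{-\alpha_y}\ge\alpha_y/2$. This is immediate if $y\in S$. Otherwise, apply (6) to the node $y$ and the set $S\setminus B$, in the original graph with $B_0\setminus\{y\}$ deleted.

Hence $\varphi_{3p}(B)\ge hF/(2X)$, and Lemma A.2 applies. ∎

### D. Proof of Theorem IV.1

The covering hypothesis gives $\chi(p)\ge p(1-\eta)qN$. Also $\chi(p)\ge1\ge q$. Therefore

$$p\le2\gamma,\qquad 1/N\le\gamma. \tag{7}$$

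If $p>\frac12$, then $f_{t\gamma}\equiv1$ for $t\ge4$, and the theorem holds with any $C_\varepsilon\ge e^4$. From now on, assume $p\le\frac12$, and put

$$\kappa=(1-2\eta-\varepsilon)/\gamma.$$

**Proposition A.4.** *There is a constant $C_1$, depending only on $\varepsilon$, with the following property. If $T\subseteq V$, $|T|\le\kappa$ and $u,v\notin T$, then*

$$\mathbb P_{C_1\gamma}(u\sim v\text{ in }G-T)\ge\tfrac12.$$

*Proof.* **Step 1: many nodes are little affected by the deletion.** Let

$$e(z)=\mathbf 1\{z\in T\}+p\sum_{y\in T\setminus\{z\}}f_p(z,y).$$

This is the expected number of transmissions made by $T$ when $z$ is the source. By the symmetry of $f_p$,

$$\sum_ze(z)=\sum_{y\in T}\chi_y(p)\le(1-2\eta-\varepsilon)qN.$$

The set $Z=\{z:e(z)\le(1-\varepsilon/2)q\}$ is disjoint from $T$, and Markov's inequality gives

$$|Z|\ge N-\frac{1-2\eta-\varepsilon}{1-\varepsilon/2}N\ge(2\eta+\varepsilon/2)N.$$

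For $x\notin T$, call $z\in Z$ a *partner* of $x$ if $f_p(x,z)\ge q$. All but at most $\eta N$ nodes of $Z$ are partners of $x$.

If $z\sim x$ in $G$ but not in $G-T$, then $R_z$ contains an open node of $T$. This has probability at most $e(z)$. So every partner $z$ of $x$ satisfies

$$\mathbb P_p(x\sim z\text{ in }G-T)\ge\varepsilon q/2. \tag{8}$$

The remaining steps take place in $G-T$, although $N$ and $\chi(p)$ still refer to $G$. Set

$$p_1=\max\{p,1/N\},\qquad X=\min\{2\chi(p),2p_1N\},\qquad h=p_1/X.$$

We have $p_1\le\frac12$. By (1), $\chi(p_1)\le X$ both when $p\ge1/N$ and when $p<1/N$. Thus Lemmas A.1 and A.3 apply with $p_1,X,h$, and (8) also holds at $p_1$. Using (7),

$$h\le p_1\le2\gamma,\qquad X\le2\gamma qN,\qquad hN\ge\tfrac12. \tag{9}$$

Finally, put

$$\ell=\ln\frac{100}\varepsilon,\qquad K=\frac{8\ell}\varepsilon,\qquad M=\Big\lceil\frac{8\ell}{\varepsilon^2hqN}\Big\rceil.$$

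By (9), $p_1M\le(2+16\ell/\varepsilon^2)\gamma$.

**Step 2: most of $Z$ is attached to a small random set.** Let $\omega_1$ be the union of $M$ independent samples of density $2p_1$. Let $W$ be an independent sample of density $Kh$.

Fix $x\in Z$, and let $Y_j$ be the union of the sets $R_x$ in the first $j$ samples, with $Y_0=\emptyset$. If $|Y_j|\le\varepsilon N/4$, then $x$ has at least $\varepsilon N/4$ partners outside $Y_j$. On this event, (8) and (5), applied to the complement of $Y_j$, give

$$\mathbb E\big[e^{-h|Y_{j+1}|}\mid Y_j\big]\le e^{-h|Y_j|}\,e^{-\varepsilon^2hqN/8}.$$

Since the sets $Y_j$ increase, iteration yields

$$\mathbb E\big[e^{-h|Y_M|}\,\mathbf 1\{|Y_M|\le\varepsilon N/4\}\big]\le e^{-\ell}.$$

As $K\ge1$ and $hN\ge\frac12$, it follows that

$$\mathbb P(W\cap Y_M=\emptyset)\le\mathbb E\,e^{-Kh|Y_M|}\le e^{-\ell}+e^{-Kh\varepsilon N/4}\le\varepsilon/50.$$

Let $Z_1$ be the set of $x\in Z$ for which $R_x(\omega_1)$ meets $W$. By Markov's inequality, with probability at least $1-0.08-0.1$,

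$$|Z_1|\ge(2\eta+\varepsilon/4)N\quad\text{and}\quad|W|\le10KhN. \tag{10}$$

Condition on a pair $(\omega_1,W)$ satisfying (10). For each $x\in Z_1$, choose $\sigma(x)\in R_x(\omega_1)\cap W$. Call the nonempty fibres of $\sigma$ *blocks*. There are at most $|W|$ of them.

**Step 3: most blocks merge.** We sprinkle and take a union bound over partitions, as in [9]. Consider a partition of $Z_1$ into unions of blocks $S,S'$ with $\varepsilon N/16\le|S|\le|S'|$. Since $|S'|\ge(\eta+\varepsilon/8)N$, each node of $S$ has at least $\varepsilon N/8$ partners in $S'$. By (8), the sum $F$ in Lemma A.3 is at least $\varepsilon^3qN^2/256$.

Let $\omega_2$ be a new sample of density $3p_1+C_2\gamma$, where $C_2=1024(10K+6)/\varepsilon^3$. By Lemma A.3 and (9), it contains no open path from $S$ to $S'$ with probability at most

$$\exp(-C_2\varepsilon^3hN/1024)=e^{-(10K+6)hN}.$$

There are at most $2^{|W|}\le e^{10KhN}$ partitions. So all of them are crossed by open paths, except with probability at most $e^{-6hN}\le e^{-3}<0.05$. Condition on this as well.

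Declare $x,x'\in Z_1$ equivalent if $\sigma(x)$ and $\sigma(x')$ lie in the same open cluster of $\omega_1\cup W\cup\omega_2$. Each class is a union of blocks. Two nodes of $Z_1$ joined by an open path of $\omega_2$ are equivalent, because they are themselves open. Hence the classes cannot be divided into two groups that each contain at least $\varepsilon N/16$ nodes.

If every class had fewer than $\varepsilon N/16$ nodes, adding classes one at a time would produce such a division, since $|Z_1|\ge\varepsilon N/4$. So some class $Q$ has at least $\varepsilon N/16$ nodes, and its complement in $Z_1$ must have fewer than $\varepsilon N/16$. In particular,

$$|Q|\ge(\eta+\varepsilon/8)N.$$

**Step 4: $u$ and $v$ join the large class.** Each of $u,v$ has at least $\varepsilon N/8$ partners in $Q$. Let $\omega_3$ be the union of $M$ new independent samples of density $3p_1$. By (6) and (8), the probability that $R_u(\omega_3)\cap Q$ contains no node of $\omega_3$ is at most

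$$\exp(-M\varepsilon^2hqN/16)\le e^{-\ell/2}\le0.1.$$

The same bound holds for $v$.

In $\omega_1\cup W\cup\omega_2\cup\omega_3$, all open nodes of $Q$ lie in one open cluster. Thus $u\sim v$ in this union, except with probability at most $0.18+0.05+0.2<\frac12$. The densities used sum to

$$5p_1M+Kh+3p_1+C_2\gamma\le C_1\gamma,$$

with $C_1$ depending only on $\varepsilon$. ∎

We now complete the proof of Theorem IV.1. We may assume that $u$ and $v$ are distinct and non-adjacent. Fix a set $B$ that is admissible in Lemma A.2 for $a=u$ and $b=v$.

Take independent samples $\xi_1,\xi_2,\dots$ of density $C_1\gamma$ in $G$, and define

$$T_j=\bigcup_{i\le j}\big(R_u(\xi_i\setminus B)\cap B\big).$$

These sets do not contain $u$. They do not contain $v$ either, because all neighbours of $v$ lie in $B$.

Condition on $T_j$, and suppose that $|T_j|\le\kappa$. By Proposition A.4, with probability at least $\frac12$, the sample $\xi_{j+1}$ gives $u\sim v$ in $G-T_j$. The first node of $B$ on a witnessing path is then open in $\xi_{j+1}$ and belongs to $T_{j+1}\setminus T_j$. Since $\xi_{j+1}\cap B$ is independent of $(T_j,T_{j+1})$, a union bound gives

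$$\tfrac12\le C_1\gamma\;\mathbb E\big[|T_{j+1}\setminus T_j|\ \big|\ T_j\big].$$

Consequently,

$$\mathbb E|T_{j+1}|\ge\mathbb E|T_j|+\frac{\mathbb P(|T_j|\le\kappa)}{2C_1\gamma}. \tag{11}$$

Let $J=\lceil2C_1/\varepsilon\rceil$. If $\mathbb E|T_J|<(1-\varepsilon)\kappa$, then Markov's inequality gives $\mathbb P(|T_j|\le\kappa)\ge\varepsilon$ for all $j\le J$. By (11), we would have $\mathbb E|T_J|\ge1/\gamma\ge\kappa$, a contradiction. Hence

$$\varphi_{JC_1\gamma}(B)\ge\mathbb E|T_J|\ge(1-\varepsilon)\kappa.$$

This holds for every admissible $B$. For $t\ge JC_1$, Lemma A.2 gives

$$1-f_{t\gamma}(u,v)\le e^{-(1-\varepsilon)(1-2\eta-\varepsilon)(t-JC_1)}\le e^{JC_1}e^{-(1-2\eta-2\varepsilon)t}.$$

The final bound is trivial for $t<JC_1$. Applying the argument with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. ∎

### E. Derivations of the results on the coding gain

*Proof of Proposition IV.4.* The graph $G_m$ has $N=m^3+m^2+m+1$ nodes and degree $d=m^2+m$. Each node has $m^3$ non-neighbours other than itself. Two distinct nodes have at most $m+1$ common neighbours, since the orthogonal complement of their span is two-dimensional.

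Two distinct non-adjacent nodes have representatives whose symplectic product is $1$, and any such pair extends to a symplectic basis. So the automorphism group is transitive on ordered pairs of distinct non-adjacent nodes. Therefore $f_p$ takes a single value $f(p)$ on these pairs, and

$$\chi(p)=1+pd+pm^3f(p). \tag{12}$$

We first show that $\chi(1/d)\to\infty$. Fix an integer $j$, and process the transmitters of one packet in turn. While fewer than $j$ have been processed, the current one has at least $d-j(m+2)$ neighbours that have not yet heard the packet. Thus the number of transmitters, truncated at $j$, stochastically dominates the similarly truncated total progeny of a branching process with offspring law $\mathrm{Bin}(d-j(m+2),1/d)$.

As $m\to\infty$, this law tends to Poisson$(1)$, for which the expected total progeny is infinite. Letting $j\to\infty$ proves the claim.

By (12), it follows that $1/f(1/d)=o(m^3/d)$. Take $n=\lceil\mu/f(1/d)\rceil$. Lemma II.1(b) shows that $(n,1/d)$ gives a near-broadcast, so

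$$\tau_{k,n,\delta}\le(\mu+1)\frac{\chi(1/d)}{f(1/d)}=(\mu+1+o(1))\frac{m^3}d. \tag{13}$$

Now let $p=p_{k,k,\delta}$. Condition (2) reads $m^3(1-f(p)^k)\le\delta N$, so $f(p)\ge(1-\delta)^{1/k}-o(1)$. A packet reaches a non-neighbour of the source only if some neighbour relays it. Hence

$$(1-p)^d\le1-f(p)\le\frac{\delta}{(1-\delta)k}+o(1).$$

This gives $\liminf pd\ge\ln\frac{(1-\delta)k}\delta$. By (12), $\tau_{k,k,\delta}\ge k\,(pd)\,f(p)\,m^3/d$. Dividing by (13) proves the proposition. ∎

*Proof of Theorem IV.5.* All the lower bounds follow from Proposition IV.4, and so hold for vertex-transitive graphs. For (a), use $\mu+1\le3(k+\ln(k/\delta))$ and $\ln\frac{(1-\delta)k}{\delta}\ge\frac12\ln\frac k\delta$. For (b) and (c), use $\mu+1=(1+o(1))k$.

For the upper bounds, fix any $G$ and $n\ge k$, and let $p=p_{k,n,\delta}$. All estimates below are uniform in $G$ and $n$.

(a) Taking $\eta=\varepsilon=\frac14$ and $q=k/(2n)$ in (3) bounds the ratio by $O(\ln(k/\delta))$. It remains to bound it by $O(k)$ when $\ln(k/\delta)\ge k$.

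In this case $\ln k\le k/2\le\frac12\ln(k/\delta)$, and so

$$L':=\ln\frac1{4\delta}\ge\frac L3\ge\frac16\ln\frac k\delta.$$

With $\eta=\frac14$, condition (4) implies $(1-f_p(s,v))^n\le4\delta$. Thus $p$ is $(q,\frac14)$-covering with $q=1-e^{-L'/n}$.

If $n\ge L'$, then $nq\ge L'/2$, and (3) bounds the ratio by $O(k)$. If $n<L'$, then $q\ge\frac12$, so $\chi(p)\ge3pN/8$. Lemma II.1(a) then gives

$$\tau_{k,k,\delta}\le k(1+npN)\le(1+8k/3)\,\tau_{k,n,\delta}.$$

(b) Take $\eta=\sqrt\delta$ and $q=(1-\sqrt\delta)k/n$ in (3). For fixed $\varepsilon$ and $\delta\to0$, the ratio is at most $\frac{1+o(1)}{1-\varepsilon}\ln(k/\delta)$. Now let $\varepsilon\to0$.

(c) Fix a small $\varepsilon>0$, and take $\eta=\delta+\varepsilon$. If $nf<(1-\varepsilon)k$, then Chebyshev's inequality gives $\mathbb P(\mathrm{Bin}(n,f)\ge k)\le1/(\varepsilon^2k)$. For all sufficiently large $k$, this is incompatible with (4). Hence $p$ is $((1-\varepsilon)k/n,\eta)$-covering, and (3) bounds the ratio by

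$$1+\frac{\ln(C_\varepsilon k/\delta)}{(1-\varepsilon)(1-2\delta-3\varepsilon)}.$$

Divide by $\ln k$, let $k\to\infty$, and then let $\varepsilon\to0$. ∎
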